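# Multi-agent evaluation by α-rank in large random games: a local formula and two intensity thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** In multi-agent energy management, α-rank is used to select a joint strategy that should suit both the individual agents and the system. This paper determines what it selects in random games as the number $k$ of agents grows, with the number of strategies and the population size fixed. For independent, identically distributed payoffs with a bounded density and an exponential moment, we prove a local formula for the α-rank scores. With high probability, it holds for all ranking intensities α at once, except next to a sparse set of traps. Two thresholds follow. Pure Nash equilibria, when they exist, take the top ranks if $\alpha\gg k$, but miss the top rank if $\alpha\ll k$ and α is bounded away from zero. The distribution itself remains almost uniform until α is of order $k^2$, and then collapses onto one equilibrium if there is any. For Gaussian payoffs, a small fixed intensity yields higher welfare than every pure equilibrium, although no fixed intensity is optimal. Adding a shared Gaussian reward of any fixed positive weight changes the answer: at every fixed intensity, the top-rank joint strategy is then a Nash equilibrium with asymptotically optimal welfare.

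**Key words:** Strategy evaluation; α-rank; Random games; Nonreversible Markov chains; Phase transition

## 1 Introduction

A distribution grid may serve many buildings, each with several trained control policies. The operator must choose one policy per building. The choice should perform well overall, and no building should have a reason to abandon it. Sun et al. (2024) model this task as a general-sum game with building-level and system-level rewards, and deploy the joint strategy that α-rank places first.

The α-rank method (Omidshafiei et al., 2019) scores joint strategies by the stationary distribution of a Markov chain of unilateral deviations. Much subsequent work aims to lower its cost, through confidence bounds (Rowland et al., 2019), stochastic optimization (Yang et al., 2020), information gain (Rashid et al., 2021), or low-rank completion (Du et al., 2021; Sun et al., 2024). These works leave a prior question open. If the ranking of a game with many agents were known exactly, how good would its top choice be, and how should α be set? The difficulty is that the chain is nonreversible, has exponentially many states, and has transition probabilities that degenerate as α grows.

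Random games are the standard setting for questions about typical behavior. With independent payoffs, the number of pure equilibria is asymptotically Poisson (Arratia et al., 1989; Rinott and Scarsini, 2000), and their welfare has been studied by Quattropani and Scarsini (2020). Amiet et al. (2021), Johnston et al. (2023), and Collevecchio et al. (2024) study whether response dynamics reach them. These results do not give stationary probabilities. Local descriptions of stationary distributions are known for random directed graphs (Cooper and Frieze, 2012; Bordenave et al., 2018). There, the random choice of neighbors supplies expansion. In a game, neighbors are fixed, short cycles are everywhere, and the underlying spectral gap is only of order $1/k$.

This paper analyzes the stationary distribution for a fixed number of strategies and a growing number of agents. It makes three contributions:

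1. For independent payoffs, we prove a local formula for α-rank that is uniform in α. It yields the location and limit law of a sharp transition at intensities of order $k^2$.
2. In the same model, we identify the top-rank joint strategy statistically at each fixed intensity, and show that equilibria take over the ranking at the smaller scale $k$. We also obtain interaction bounds and the asymptotic running time of better-reply dynamics.
3. For Gaussian payoffs with a shared term and fixed α, we prove that the top-rank joint strategy meets both objectives: it is an equilibrium and its welfare is asymptotically optimal.

The main step combines Talagrand's inequality (Talagrand, 1995) with an induction on time. The counting arguments for extreme profiles follow the random energy model (Derrida, 1981). Norm bounds on Hamming balls and the separation of extreme sites were used for a self-adjoint problem by Manai and Warzel (2023).

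## 2 System modeling and problem description

### 2.1 System modeling

There are $k$ agents with $n\ge2$ strategies each. A joint strategy, or profile, is an element of $S=(\mathbb Z/n\mathbb Z)^k$. Put $N=n^k$ and $d=k(n-1)$. Distance means Hamming distance, and $x\sim y$ means that $x$ and $y$ are at distance one. Agent $i$ receives $M^i(s)$, and welfare is $\overline M(s)=k^{-1}\sum_iM^i(s)$. We consider two models.

**Independent model.** All $M^i(s)$ are independent, with a common bounded density φ and distribution function Φ. We assume $\int e^{t|u|}\varphi(u)\,du<\infty$ for some $t>0$.

**Shared-reward model.** $M^i(s)=\tau V(s)+U^i(s)$, where $\tau>0$ is fixed and all $V(s)$ and $U^i(s)$ are independent standard Gaussians. This is the positively correlated model of Rinott and Scarsini (2000). It idealizes the division into system-level and building-level rewards.

The margin of a profile is

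$$\Delta(s)=\min_i\min_{b\ne s_i}\big(M^i(s)-M^i(b,s_{-i})\big).$$

Ties have probability zero, so the set of pure Nash equilibria is $\mathcal E=\{s:\Delta(s)>0\}$.

### 2.2 Problem description

Fix an integer population size $m\ge2$. If $x\sim y$ differ in agent $i$, define

$$q(x,y)=\rho\big(\alpha(M^i(y)-M^i(x))\big),\qquad \rho(t)=\frac{1-e^{-t}}{1-e^{-mt}}=\Big(\sum_{j=0}^{m-1}e^{-jt}\Big)^{-1}.$$

The α-rank chain moves from $x$ to $y$ with probability $q(x,y)/d$ and otherwise stays. Its stationary distribution is π. A top-rank profile $s^*$ is any maximizer of π. Table 1 lists further notation.

**Table 1 Symbols**

| Symbol | Meaning |
|---|---|
| $\lambda(s)=\sum_{y\sim s}q(s,y)$ | Outflow rate |
| $\mu(s)=\sum_{x\sim s}q(x,s)$ | Inflow rate |
| $\beta=(m-1)\alpha$ | Effective intensity |
| w.h.p. | With probability tending to one as $k\to\infty$ |
| $c,C$ | Positive constants depending only on $n,m,\varphi$ and parameters declared fixed |

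The function ρ is strictly increasing, $\rho''$ is bounded, and $\rho'(t)\le Ce^{-|t|}$. In particular, every rate is a $C$-Lipschitz function of $\ln\alpha$. Also,

$$\frac1m\le\rho(t)<1,\qquad \frac1m e^{-(m-1)t}\le\rho(-t)\le e^{-(m-1)t}\qquad(t\ge0).\tag{1}$$

Our problem is to describe π and $s^*$ as $k\to\infty$. All proofs are in the appendix.

## 3 The α-rank distribution with independent payoffs

### 3.1 Estimating α-rank from neighboring payoffs

**Theorem 1 (Local formula)** Consider the independent model. Fix a sufficiently small $\delta>0$, and call $s$ a *trap* if $\lambda(s)<\delta k$. W.h.p., the following hold for all $\alpha>0$ simultaneously, with a normalization $\chi>0$ that depends on the game and on α.

1. There are at most $N^{1/3}$ traps. No trap is adjacent to another trap or to a pure equilibrium.
2. Every profile satisfies $\pi(s)\le C\chi k/\lambda(s)$. If no neighbor of $s$ is a trap, then
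$$\big|\pi(s)\lambda(s)/\chi-\mu(s)\big|\le C\sqrt k.\tag{2}$$
3. The sum of $|\pi(s)/\chi-1|$ over all profiles that are not traps is at most $CN/\sqrt k$.

Moreover, for each fixed $\alpha_1<\infty$, w.h.p. all $\alpha\le\alpha_1$ and all profiles satisfy $\lambda(s)\ge ck$ and

$$\Big|N\pi(s)-\frac{\mu(s)}{\lambda(s)}\Big|\le\frac C{\sqrt k}.\tag{3}$$

Eq. (2) applies to the traps themselves. It therefore covers the rare profiles that compete for the top rank at large intensities.

### 3.2 Concentration on one equilibrium

Let $z^*$ maximize Δ, and put $\Delta^*=\Delta(z^*)$. Define

$$\alpha_{\rm c}=\frac{k\ln n}{(m-1)\Delta^*}\quad\text{if }\Delta^*>0,\qquad \gamma=n(n-1)\int\varphi(u)^2\Phi(u)^{n-2}\,du.$$

Set $\alpha_{\rm c}=\infty$ if there is no pure equilibrium.

**Theorem 2 (Concentration threshold)** Consider the independent model and fix $\varepsilon\in(0,1)$. W.h.p., both statements below hold.

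1. For all finite $\alpha\le(1-\varepsilon)\alpha_{\rm c}$, the total variation distance between π and the uniform distribution is at most $C/\sqrt k$.
2. For all finite $\alpha\ge(1+\varepsilon)\alpha_{\rm c}$, we have $\pi(z^*)\ge1-e^{-c\sqrt k}$.

For each $a>0$,

$$\Pr(\alpha_{\rm c}\le ak^2)\longrightarrow1-\exp\big(-n^{-\gamma/((m-1)a)}\big).\tag{4}$$

With limiting probability $1/e$ there is no pure equilibrium. In that case α-rank is almost uniform at every intensity.

## 4 Performance of the top-rank joint strategy

### 4.1 Independent payoffs

Let $u^i(s)\in\mathbb R^n$ list the payoffs of agent $i$ against $s_{-i}$ in cyclic order, starting with its current strategy. For $u\in\mathbb R^n$, put

$$X(u)=\sum_{b=2}^n\rho(\alpha(u_b-u_1)),\qquad Y(u)=\sum_{b=2}^n\rho(\alpha(u_1-u_b)).$$

Let $\mathcal K$ be the set of laws ν with $D_{\rm KL}(\nu\|\varphi^{\otimes n})\le\ln n$.

**Theorem 3 (Fixed intensity)** Fix $\alpha\in(0,\infty)$. The ratio $\mathbb E_\nu Y/\mathbb E_\nu X$ has a unique maximizer $\nu_\alpha$ in $\mathcal K$. If $R_\alpha$ is the maximum, then $\nu_\alpha$ has density $ne^{\theta(Y-R_\alpha X)}$ relative to $\varphi^{\otimes n}$, for some $\theta>0$.

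In the independent model with intensities tending to α, we have, in probability,

$$N\pi(s^*)\to R_\alpha,\qquad\frac1k\sum_{i=1}^k\psi(u^i(s^*))\to\mathbb E_{\nu_\alpha}\psi$$

for every fixed measurable ψ of at most linear growth. In particular, the fraction of agents with a profitable deviation at $s^*$ has a positive limit.

**Corollary 1 (Welfare)** In the independent model with standard Gaussian payoffs, the maximum welfare tends in probability to $\sqrt{2\ln n}$. At fixed α, the welfare of $s^*$ tends in probability to a number $W(\alpha)$, and

$$W(\alpha)<W_0:=\sqrt{2(1-1/n)\ln n},\qquad\lim_{\alpha\downarrow0}W(\alpha)=W_0.$$

W.h.p., every pure equilibrium has welfare $W_{\rm NE}+o(1)$, where $W_{\rm NE}=\mathbb E\max(u_1,\dots,u_n)<W_0$ for independent standard Gaussians $u_b$.

**Theorem 4 (Equilibrium threshold)** Consider the independent model and a deterministic sequence $\alpha=\alpha(k)$.

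1. If $\alpha/k\to\infty$, then w.h.p. every pure equilibrium outranks every profile that is not an equilibrium.
2. If $\alpha/k\to0$ and $\liminf\alpha>0$, then w.h.p. $s^*$ is not an equilibrium.

Thus, for $k\ll\alpha\ll k^2$, equilibria lead the ranking while carrying a vanishing share of its mass.

### 4.2 Payoffs with a system-level term

**Theorem 5 (Shared reward)** Consider the shared-reward model with fixed $\tau>0$ and fixed $\alpha>0$. W.h.p., $s^*$ is a strict Nash equilibrium and

$$\overline M(s^*)\ge\max_s\overline M(s)-C\ln k,\qquad\max_s\overline M(s)=(\tau+o(1))\sqrt{2k\ln n}.$$

The weight τ can be arbitrarily small, so the game need not be close to one with identical interests.

## 5 Complexity analysis and numerical values

### 5.1 Complexity analysis

An interaction at $s$ returns the vector $(M^i(s))_i$. A noisy interaction adds fresh noise with mean zero and variance at most one in each coordinate.

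**Theorem 6 (Cost of evaluation)** Consider the independent model.

1. Fix α. W.h.p., for every $s$ and every $\varepsilon\in(0,1)$, at most $C\varepsilon^{-4}$ noisy interactions estimate $N\pi(s)$ within $\varepsilon+C/\sqrt k$, with success probability at least $0.9$.
2. Fix α and $\varepsilon>0$. Any adaptive algorithm using at most $N^{1-\varepsilon}$ exact interactions finds $s^*$ with probability $o(1)$ over the game and its own randomness.
3. Start from a uniform profile and repeatedly take a uniformly chosen profitable unilateral deviation. W.h.p., if $\mathcal E\ne\emptyset$, the expected number of moves is $(1+O(k^{-1/2}))N/(2|\mathcal E|)$. Each equilibrium is then reached with probability $(1+O(k^{-1/2}))/|\mathcal E|$.

Better replies therefore choose almost uniformly among equilibria, whereas α-rank at high intensity chooses the one with the largest margin.

### 5.2 Numerical values

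Table 2 evaluates the limits in Corollary 1. No simulation is involved.

**Table 2 Limiting welfare with independent standard Gaussian payoffs**

| $n$ | Optimum | Top rank as $\alpha\downarrow0$ | Pure equilibrium |
|---|---|---|---|
| 2 | 1.177 | 0.833 | 0.564 |
| 3 | 1.482 | 1.210 | 0.846 |
| 5 | 1.794 | 1.605 | 1.163 |

## 6 Conclusions

With independent payoffs, α-rank is asymptotically a local statistic. It places equilibria first at intensities much larger than $k$, and concentrates on one of them only at intensities of order $k^2$. With a shared Gaussian reward, any fixed intensity already selects an equilibrium of asymptotically optimal welfare.

These results are asymptotic and concern random payoffs. They do not cover low-rank tensors or a particular power grid. The window $\alpha\asymp k$ in Theorem 4 and growing intensities in Theorem 5 are not treated here.

## Appendix: Proofs

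Throughout, $k$ is sufficiently large. Measures on $S$ are row vectors, functions are column vectors, and norms are unnormalized. Let $P_0(x,y)=1/d$ for $x\sim y$, and zero otherwise. Put

$$T=k^4,\qquad J=\lfloor\sqrt k\rfloor,\qquad\zeta=\exp(-k^{0.4}/3).$$

For $\kappa\ge k^{-1/10}$, call a stochastic matrix $P$ *κ-regular* if $P(x,x)\ge1/2$ and $P\le(1-\kappa)I+P_0$ entrywise. Write $f_t=\mathbf1P^t$, where $\mathbf1$ is the all-ones row vector. Five lemmas precede the proofs of the theorems.

**Lemma A1 (Concentration on an event)** Let $Z$ be a bounded function of independent coordinates $\omega=(\omega_\ell)$, and let $\Pr(G)\ge1/2$. Suppose that each $\omega\in G$ has weights $a(\omega)\ge0$ with $\|a(\omega)\|_2\le\sigma$ and

$$|Z(\omega)-Z(\omega')|\le\sum_{\ell:\,\omega_\ell\ne\omega'_\ell}a_\ell(\omega)\qquad\text{for all }\omega'\in G.$$

Then $\Pr\big(G,\ |Z-\mathbb E[Z\mid G]|>(b+30)\sigma\big)\le8e^{-b^2/4}$ for $b>0$.

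**Proof** Talagrand's convex distance inequality (Talagrand, 1995) states that

$$\Pr(\mathcal A)\Pr\big(d_{\rm T}(\omega,\mathcal A)\ge b\big)\le e^{-b^2/4},\qquad d_{\rm T}(\omega,\mathcal A)=\sup_{a\ge0,\ \|a\|_2\le1}\ \inf_{\omega'\in\mathcal A}\sum_{\omega_\ell\ne\omega'_\ell}a_\ell.$$

Let $z$ be a median of $Z$ given $G$. Apply the inequality to $G\cap\{Z\le z\}$ and $G\cap\{Z\ge z\}$, each of probability at least $1/4$. This gives $\Pr(G,\ |Z-z|>b\sigma)\le8e^{-b^2/4}$. Integration gives $|\mathbb E[Z\mid G]-z|\le30\sigma$. ∎

**Lemma A2 (Dispersion)** The restriction of $P_0$ to a ball of radius $r\le k$ has operator norm at most $3\sqrt{r/k}$. If $P$ is κ-regular and $g\ge0$ is supported in a ball of radius two, then

$$\|P^jg\|_2\le(1-\kappa/2)^j\|g\|_2\quad(j\le J),\qquad\|P^jg\|_\infty\le\zeta\|g\|_2\quad(j\ge J).\tag{A1}$$

If also $t\le T$ and $f_j\le k$ for all $j<t$, then $\sum_{j<t}\|P^jg\|_2\le3\|g\|_2/\kappa$.

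**Proof** Split the restriction according to whether a step decreases, increases, or preserves the distance from the center. The first part has row sums at most $r/d$ and column sums at most one. Its norm is at most $\sqrt{r/d}$ by the Schur test. The second part is its transpose. The third is symmetric, with row sums at most $r/k$. This proves the first claim.

Up to time $J$, the function $P^jg$ stays in a ball of radius $J+2$. The norm of $P_0$ there is at most $4k^{-1/4}\le\kappa/2$, which gives the first part of (A1). The second follows because $(1-\kappa/2)^J\le\zeta$ and $P$ does not increase the supremum norm.

Finally, $\|P^jg\|_1=f_jg\le k(d+1)\|g\|_2$ for $j<t$. Hence $\|P^jg\|_2^2\le\zeta k(d+1)\|g\|_2^2$ for $J<j<t$. These terms contribute $o(\|g\|_2)$ to the sum, and the earlier terms contribute at most $2\|g\|_2/\kappa$. ∎

Let $\mathcal G_1$ consist of the functions $1_D/d$, where $D$ is any subset of the neighbors of a profile. Let $\mathcal G_2$ consist of the columns of $P_0^2$. For $r=1,2$, the family $\mathcal G_r$ contains the columns of $P_0^r$ and has at most $N2^d$ members. Each member satisfies $\|g\|_2\le Ck^{-r/2}$.

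**Lemma A3 (Flatness)** Let $\omega$ have independent coordinates. Let $P=P_\omega$ be κ-regular for every ω, with a law invariant under translations of $S$. Suppose that every function $v\ge0$ has weights $a(v)\ge0$, with $\|a(v)\|_2\le B\|v\|_2$, such that for all $\omega,\omega'$,

$$\sum_{x\sim y}|P_\omega(x,y)-P_{\omega'}(x,y)|\,(v(x)+v(y))\le\sum_{\omega_\ell\ne\omega'_\ell}a_\ell(v).\tag{A2}$$

Here the sum is over ordered pairs. Let $r\in\{1,2\}$ and $K=2\kappa^{-r}$, and assume $\epsilon_k:=B\kappa^{-r-1}k^{(1-r)/2}\to0$. For each fixed $A>0$, with probability at least $1-e^{-Ak}$,

$$f_t\le K,\qquad|(f_t-\mathbf1)g|\le C\epsilon_k\qquad(t\le T,\ g\in\mathcal G_r).$$

The constant depends only on $n$ and $A$.

**Proof** Let $E_t$ be the event that the second bound holds at all times up to $t$. Let $G_t$ be the event that $f_j\le K$ for all $j<t$. The event $E_0$ is certain.

On $E_t$ we have $f_jP_0^r\le2$ for $j\le t$. Regularity gives, for each $p\ge0$,

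$$f_{j+1}P_0^p\le(1-\kappa)f_jP_0^p+f_jP_0^{p+1}.$$

Thus a bound $L\ge1$ on $f_jP_0^{p+1}$ for all $j\le t$ gives the bound $L/\kappa$ on $f_jP_0^p$. Applying this $r$ times shows that $E_t\subseteq G_{t+1}$.

Assume inductively that $\Pr(E_{t-1})\ge1/2$. Fix $g\in\mathcal G_r$ and set $Z=f_tg$. For $\omega,\omega'\in G_t$, with primes referring to $\omega'$,

$$Z-Z'=\sum_{j<t}f'_{t-1-j}(P-P')P^jg.$$

The rows of $P-P'$ sum to zero, and $f'_{t-1-j}\le K$. Hence $|Z-Z'|$ is at most $K$ times the left side of (A2), with $v=\sum_{j<t}P^jg$. This function depends on ω alone. By Lemma A2, Lemma A1 applies with $\sigma=3KB\|g\|_2/\kappa\le C\epsilon_k/\sqrt k$.

The event $G_t$ is translation invariant and $\sum_yf_t(y)=N$. Therefore $\mathbb E[Z\mid G_t]=\mathbf1g$. Taking $b$ to be a large multiple of $\sqrt k$ gives

$$\Pr(E_{t-1}\setminus E_t)\le8N2^de^{-b^2/4}\le e^{-Ak}/T.$$

Summing over $t$ maintains the induction and proves the lemma. ∎

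**Lemma A4 (Mixing)** Let $P$ be κ-regular, with $P(x,y)+P(y,x)\ge c/d$ for $x\sim y$. If $k^{-1/2}\le f_t\le k^{1/2}$ for all $t\le T$, then every measure $w\ge0$ of mass $N$ satisfies $\|wP^T-f_T\|_\infty\le1/N$.

**Proof** Write $\operatorname{Var}_t$ for variance under $f_t/N$. For any function $v$,

$$\operatorname{Var}_{t+1}(v)-\operatorname{Var}_t(Pv)=\frac1N\sum_xf_t(x)\operatorname{Var}_{P(x,\cdot)}(v).$$

Since $P(x,x)\ge1/2$, the last variance is at least $\frac12\sum_yP(x,y)(v(y)-v(x))^2$. The spectral gap of $P_0$ is $n/d\ge1/k$. For $t<T$, the right side is therefore at least

$$ck^{-3/2}\operatorname{Var}_0(v)\ge ck^{-2}\operatorname{Var}_{t+1}(v).$$

Iteration gives $\operatorname{Var}_0(P^T1_y)\le e^{-ck^2}$. The uniform mean of $P^T1_y$ is $f_T(y)/N$. Thus $|P^T(x,y)-f_T(y)/N|\le N^{-2}$ for all $x,y$. ∎

A *line* is the set of $n$ profiles obtained by varying one agent's strategy. Attach to it that agent's $n$ payoffs. In the independent model, different lines carry independent variables. Distinct profiles share one line if they are adjacent, and none otherwise. In the next lemma, $\alpha=\infty$ means that $q$ is the indicator of a profitable deviation.

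**Lemma A5 (Invariant measures)** In the independent model, fix a sufficiently small $\delta>0$. W.h.p., the following hold for all $\alpha\in(0,\infty]$.

1. The set $\mathcal X=\mathcal E\cup\{s:\min(\lambda(s),\mu(s))<\delta k\}$ has at most $N^{1/3}$ members, at mutual distances greater than $3\sqrt k$.
2. Form rates $\hat q$ by changing only the rates out of traps. At each trap, let the new rates sum to $\delta k$ and either lead to its neighbors or be uniform over $S$. Every invariant measure $w\ge0$ of $\hat q$ with mass $N$ satisfies
$$\|w\|_\infty\le C,\qquad\sum_{x\sim y}|w(x)-1|\le C\sqrt k\quad\text{for all }y.\tag{A3}$$

**Proof** *Step 1: separation.* By (1), at a member of $\mathcal X$, either all but $m\delta k$ agents use best replies, or all but $m\delta k$ use worst replies. This condition does not involve α. Even when one specified agent is ignored, its probability is at most

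$$2n^{-(k-1)}\sum_{j\le m\delta k}\binom kjn^j\le N^{-3/4}$$

for small δ. Ignoring the agent of a shared line, two profiles both satisfy it with probability at most $N^{-3/2}$. There are $N^{1+o(1)}$ pairs within distance $3\sqrt k$. A union bound and Markov's inequality prove the first claim.

*Step 2: a regular chain.* For $x\sim y$, put

$$\tilde q(x,y)=q(x,y)+\frac{(\delta k-\lambda(x))_++(\delta k-\mu(y))_+}{d},\qquad P(x,y)=\frac{\tilde q(x,y)}{4d}.$$

Complete $P$ on the diagonal. We have $\tilde q\le2$, and its total inflow and outflow rates at every profile are at least $\delta k$. So $P$ is κ-regular with $\kappa=\delta/(4n)$.

Changing one line changes $q$ only within that line. It changes λ and μ only at points of that line, by at most $n-1$. Thus (A2) holds with

$$a_\ell(v)=\frac1k\sum_{x\in\ell}(v+P_0v)(x).$$

Every profile lies on $k$ lines, so we may take $B=2\sqrt{n/k}$. Apply Lemma A3 with $r=1$, using the subsets of neighbors on which $f_t-1$ has each sign. For each α, with probability at least $1-N^{-5}$,

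$$f_t\le C,\qquad\sum_{x\sim y}|f_t(x)-1|\le C\sqrt k\qquad(t\le T,\ y\in S).\tag{A4}$$

W.h.p., all unilateral payoff differences have absolute value in $[N^{-2},N^2]$. Take a grid of at most $N^4$ values of $\ln\alpha$ in $[-5\ln N,5\ln N]$, with spacing at most $N^{-3}$ and including the endpoints. Every $\alpha\in(0,\infty]$ then has all its rates within $CN^{-3}$ of those at some grid point. The corresponding vectors $f_t$ differ by at most $CTN^{-2}$ in $\ell^1$. Hence (A4) holds w.h.p. for all α.

It follows that $f_{t+1}(y)\ge(\delta k-C\sqrt k)/(4d)\ge c$. By (1), Lemma A4 applies.

*Step 3: removing the regularization.* Put $\xi=w-wP$. Invariance under $\hat q$ gives

$$\xi=\frac1{4d}\sum_{x,y}w(x)(\hat q-\tilde q)(x,y)(1_y-1_x).$$

A term is nonzero only if $x$ is a trap or $y\in\mathcal X$. Consequently $\xi=\xi_0+\sum_{z\in\mathcal X}\xi_z$. Here $\xi_z$ is supported within distance one of $z$, with $\|\xi_z\|_1\le C\|w\|_\infty$. The constant vector $\xi_0$ accounts for uniform jumps and is at most $N^{-2/3}\|w\|_\infty$. Iterating $w=wP+\xi$ gives

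$$w=wP^T+\sum_{j<T}\xi P^j.\tag{A5}$$

Fix $g\in\mathcal G_1$ and $j<T$. Let $x_z$ maximize $P^jg$ within distance one of $z$.

If $j\le J$, separation allows at most one nonzero value $P^jg(x_z)$. By (A1), their sum is at most $(1-\kappa/2)^j/\sqrt d$.

If $j>J$, the rows $P^J(x_z,\cdot)$ have disjoint supports and entries at most ζ. Therefore $\sum_zP^jg(x_z)\le\zeta\|P^{j-J}g\|_1\le C\zeta$.

Also, $\xi_0P^jg\le CN^{-2/3}\|w\|_\infty$. Sum these bounds in (A5), and use (A4), Lemma A4 and $\|w\|_\infty\ge1$. We obtain

$$\sum_{x\sim y}|w(x)-1|\le C\sqrt k\,\|w\|_\infty.$$

It remains to bound $\|w\|_\infty$. Every profile has outflow rate at least $\delta k$ under $\hat q$. If $y$ has no trap neighbor, its balance equation gives

$$w(y)\le C\big(1+\|w\|_\infty/\sqrt k\big).$$

This covers all traps. Any other profile receives an additional flow of at most $\delta k\,w(z)$ from a single adjacent trap $z$. The same bound therefore holds everywhere with a larger constant. Hence $\|w\|_\infty\le C$. ∎

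**Proof of Theorem 1** The first claim follows from Lemma A5. At each trap $z$, put $\hat q(z,y)=\delta k\,q(z,y)/\lambda(z)$ and $w(z)=\pi(z)\lambda(z)/(\chi\delta k)$. Elsewhere put $w=\pi/\chi$. Choose χ so that $w$ has mass $N$.

Since $w(x)\hat q(x,y)=\pi(x)q(x,y)/\chi$, the measure $w$ is invariant and (A3) applies. Its first bound gives $\pi(s)\le C\chi k/\lambda(s)$. If no neighbor of $s$ is a trap, then

$$\pi(s)\lambda(s)/\chi=\sum_{x\sim s}w(x)q(x,s)=\mu(s)+O(\sqrt k).$$

Summing the second bound of (A3) over $y$ proves the third claim.

For (3), choose a constant $D$ so large that, w.h.p., every profile lies on at least $k/2$ lines whose payoffs are all in $[-D,D]$. Such a constant exists because the failure probability is at most $N2^kp^{k/2}$, where the probability $p$ of a bad line tends to zero as $D$ grows. Then $\lambda(s)\ge k\rho(-2\alpha_1D)/2$ for all $\alpha\le\alpha_1$. With δ small enough there are no traps, so $\chi=1/N$ and (2) gives (3). ∎

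We use two more facts about the independent model.

First, let $u\sim\varphi^{\otimes n}$ and $D=u_1-\max_{b\ge2}u_b$. The density of $D$ is a convolution of bounded densities, so it is bounded and continuous. Its value at zero is $\gamma/n$, and $\Pr(D>0)=1/n$. The margin $\Delta(s)$ is the minimum of $k$ independent copies $D_1,\dots,D_k$. In particular, $\mathbb E|\mathcal E|=1$.

Second, the $N/n$ profiles with coordinate sum zero modulo $n$ share no lines. This gives the following principle.

(F) If a property of $(u^i(s))_i$ has probability $p_k$ with $Np_k\to\infty$, then w.h.p. some profile has that property.

**Proof of Theorem 2** For fixed $x\ge0$,

$$\Pr(\gamma k\Delta(s)>x)=\Big(\frac1n-\frac{x+o(1)}{nk}\Big)^k=\frac{e^{-x}+o(1)}N.$$

Adjacent profiles cannot both be equilibria, and pairwise nonadjacent profiles have independent margins. For fixed $j$, a fraction $1-o(1)$ of all $j$-tuples are distinct and pairwise nonadjacent. By factorial moments, the points $\gamma k\Delta(z)$, $z\in\mathcal E$, converge to a Poisson process of intensity $e^{-x}dx$ on $(0,\infty)$. This proves (4). It also shows that w.h.p. $|\mathcal E|\le k$ and every equilibrium other than $z^*$ has margin at most $(1-k^{-1/2})\Delta^*$.

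Give each profile the weight $\pi(s)/\chi$. By Theorem 1, the profiles that are not traps have total weight $N(1+O(k^{-1/2}))$. A trap that is not an equilibrium has $\lambda\ge1/m$, so such traps have total weight at most $CkN^{1/3}$.

At an equilibrium, (1) gives $\mu(z)\ge d/m$ and $e^{-\beta\Delta(z)}/m\le\lambda(z)\le de^{-\beta\Delta(z)}$. Hence

$$ce^{\beta\Delta(z)}\le\pi(z)/\chi\le Cke^{\beta\Delta(z)}.$$

If $\alpha\le(1-\varepsilon)\alpha_{\rm c}$, equilibria have total weight at most $Ck^2N^{1-\varepsilon}$. The third claim of Theorem 1 then gives the total variation bound.

If $\alpha\ge(1+\varepsilon)\alpha_{\rm c}$, then $e^{\beta\Delta^*}\ge N^{1+\varepsilon}$. The total weight of the other profiles, divided by that of $z^*$, is at most $CN^{-\varepsilon}+Ck^2N^{-1/\sqrt k}\le e^{-c\sqrt k}$. ∎

**Proof of Theorem 3** For $\nu\in\mathcal K$, the entropy inequality gives $\nu(\mathcal A)\le\ln(2n)/\ln(1/\Pr(\mathcal A))$. Since $X>0$, it follows that $\mathbb E_\nu X\ge c$ on $\mathcal K$. So the supremum $R$ of the ratio is finite. Put $H=Y-RX$. Then $\sup_{\mathcal K}\mathbb E_\nu H=0$.

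The bounded function $H$ is strictly increasing in $u_1$, so its law has no atoms. Let $\nu^\theta$ have density proportional to $e^{\theta H}$ relative to $\varphi^{\otimes n}$. Its relative entropy increases strictly and continuously from zero to infinity as θ grows. Choose θ so that it equals $\ln n$. For $\nu\in\mathcal K$,

$$0\le D_{\rm KL}(\nu\|\nu^\theta)\le\theta(\mathbb E_{\nu^\theta}H-\mathbb E_\nu H).\tag{A6}$$

Thus $\nu_\alpha=\nu^\theta$ is the unique maximizer. Moreover, $\mathbb E_{\nu_\alpha}H=0$ and $\mathbb Ee^{\theta H}=1/n$.

Write $H_s=\sum_iH(u^i(s))$. Since rates are Lipschitz in $\ln\alpha$, we have $H_s=\mu(s)-R\lambda(s)+o(k)$ uniformly in $s$. Fix $\eta>0$. A slightly smaller tilt has entropy below $\ln n$ and mean of $H$ above $-\eta$. By Cramér's lower bound and (F), w.h.p. some profile has $H_s\ge-\eta k$.

Eq. (3) and $ck\le\lambda\le d$ then give $H_{s^*}\ge-C\eta k$. Since η is arbitrary,

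$$H_{s^*}\ge-\eta k\quad\text{w.h.p., for every fixed }\eta>0.\tag{A7}$$

Let $\mathcal B_s$ be the event that the average of $\psi(u^i(s))$ differs from $\mathbb E_{\nu_\alpha}\psi$ by more than a fixed $\varepsilon>0$. The law $\nu_\alpha$ has an exponential moment, so $\nu_\alpha^{\otimes k}(\mathcal B_s)\le e^{-ck}$, with $c$ independent of η. Changing measure gives

$$N\Pr(H_s\ge-\eta k,\ \mathcal B_s)\le e^{\theta\eta k}\nu_\alpha^{\otimes k}(\mathcal B_s),$$

which tends to zero for small η. Together with (A7), this proves the convergence of averages. Taking $\psi=X,Y$ and using (3) gives $N\pi(s^*)\to R$. Finally, $\nu_\alpha(D<0)>0$ because its relative density is positive. ∎

**Proof of Corollary 1** The welfare values are $N$ independent Gaussians of variance $1/k$, so their maximum tends to $\sqrt{2\ln n}$. Theorem 3 gives $W(\alpha)=\mathbb E_{\nu_\alpha}u_1$.

Let $\bar u$ be the mean of the coordinates of $u$. Under the Gaussian law it is independent of their differences. The relative density of $\nu_\alpha$ depends only on those differences, so $W(\alpha)=\mathbb E_{\nu_\alpha}(u_1-\bar u)$.

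The variable $u_1-\bar u$ is Gaussian with variance $1-1/n$. By the argument for (A6), its largest mean over $\mathcal K$ is $W_0$, attained only by a Gaussian shift. That shift has unbounded relative density, so $W(\alpha)<W_0$.

The same reasoning applies to the law conditioned on $D>0$, which has relative entropy $\ln n$. It gives $W_{\rm NE}<W_0$. The law of large numbers under this conditional law, together with $\mathbb E|\mathcal E|=1$, gives the welfare of equilibria.

Second moments are bounded on $\mathcal K$ by the entropy inequality. Taylor expansion therefore gives, uniformly on $\mathcal K$,

$$\frac{\mathbb E_\nu Y}{\mathbb E_\nu X}=1+\frac{\alpha(m-1)n}{n-1}\mathbb E_\nu(u_1-\bar u)+O(\alpha^2).$$

Hence $W(\alpha)\ge W_0-O(\alpha)$. ∎

**Proof of Theorem 4** By Theorem 1, every equilibrium satisfies

$$c\chi k/\lambda(z)\le\pi(z)\le C\chi k/\lambda(z).\tag{A8}$$

Every other profile has $\lambda\ge1/m$ and thus $\pi\le C\chi k$. By (1) and the bounded density of $D$,

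$$\mathbb E\sum_{z\in\mathcal E}\lambda(z)\le d\,\mathbb E[e^{-\alpha D}\mid D>0]\le Ck/\alpha.$$

This proves the first claim.

For the second, pass to subsequences. If α has a finite positive limit, apply Theorem 3. We may therefore assume that $\alpha\to\infty$ and $L=k/\alpha\to\infty$.

Conditional on $s\in\mathcal E$, the number of agents with $D_i\le1/\alpha$ is binomial with mean $(\gamma+o(1))L$. Each contributes at least $\rho(-1)$ to $\lambda(s)$. Since $\mathbb E|\mathcal E|=1$, w.h.p. every equilibrium has $\lambda\ge cL$.

Fix a small $\eta>0$, and put $j=\lceil\eta L\rceil$ and $t=\ln(1/\eta)$. Let $\mathcal A$ be the event that exactly $j$ agents have $D_i<0$ and all others have $D_i>t/\alpha$. Then

$$N\Pr(\mathcal A)\ge\binom kj(1-Ct/\alpha)^k\ge(k/j)^je^{-2CtL}\longrightarrow\infty,$$

because $k/j\to\infty$. With constants independent of η,

$$\mathbb E[\lambda(s)\mid\mathcal A]\le(n-1)j+CLe^{-t}\le C\eta L.$$

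By Markov's inequality and (F), w.h.p. some profile has $\lambda(s)\le2C\eta L$. It is a trap, and $\mu(s)\ge d/m-\lambda(s)$. Eq. (2) gives $\pi(s)\ge c\chi k/(\eta L)$. For small η, this exceeds the upper bound in (A8) for every equilibrium. ∎

**Proof of Theorem 5** Put $h=(\ln k)^{2/3}$. Call $x$ *rough* if $|V(x)|>h$ or some $|U^i(x)|>h$, and *smooth* otherwise. Profiles are rough independently, with a probability $p$ smaller than every fixed power of $1/k$. Between smooth neighbors,

$$q\ge2\kappa,\qquad\kappa:=\tfrac12\rho(-2\alpha(\tau+1)h)=k^{-o(1)}.$$

*Step 1: a regular chain.* For $x\sim y$, put $P(x,y)=\max\{q(x,y),2\kappa\}/(2d)$ and $P^\circ(x,y)=q(x,y)/(2d)$. Complete both matrices on the diagonal. Then π is stationary for $P^\circ$. The two matrices have the same row at every profile whose distance from the rough set is at least two.

The matrix $P$ is κ-regular and $P\ge\kappa P_0$. Use the variables at each profile as one independent coordinate. Eq. (A2) holds with $a_x(v)=(v+P_0v)(x)$ and $B=2$. Lemma A3 with $r=2$ gives, w.h.p., $f_t\le2\kappa^{-2}$ and $f_tP_0^2\ge1/2$ for $t\le T$. Hence $f_t\ge\kappa^2/2$.

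Let $f$ be the invariant measure of $P$ with mass $N$. Lemma A4 gives $\|f-f_T\|_\infty\le1/N$. Thus $f$ lies between $k^{-o(1)}$ and $k^{o(1)}$.

*Step 2: rough clusters.* Join rough profiles at distance at most 300, and call the components *clusters*. The number of connected $j$-sets in this distance graph is at most $N(e(d+1)^{300})^j$. Each is entirely rough with probability $p^j$. Taking $j=\lceil k/\ln k\rceil$ shows that w.h.p. every cluster has at most $k/\ln k$ members. The same bound then holds for the rough profiles in any ball of radius 150.

Call a profile *far* if its distance from the rough set exceeds 30. Given a smooth $x$, mark every coordinate in which it differs from some rough profile within distance 61. Only $o(k)$ coordinates are marked. With probability $1-o(1)$, a 31-step walk under $P_0$ changes distinct unmarked coordinates. Such a walk stays smooth and ends at a far profile.

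Under $P^\circ$, this event has probability at least $\kappa^{31}/2$. By repeated trials, from any start, the expected time spent at smooth profiles before reaching a far one is at most $62\kappa^{-31}\le k$.

*Step 3: a bound near clusters.* Scale π to a measure $\bar\pi$ whose restriction $w$ to smooth profiles has mass $N$. Let $A$ be the maximum of $w/f$ over far profiles. We use the excursion formula: an invariant measure at $y$ equals the sum, over far $x$, of its mass at $x$ times the expected number of visits to $y$ before returning to the far set.

Let $y$ be smooth and not far. It is within distance 30 of exactly one cluster. Let $\mathcal I$ consist of $y$, that cluster, and the neighbors of that cluster. Then $|\mathcal I|\le k^2$.

An excursion that reaches $\mathcal I$ stays near this one cluster. Until it reaches $\mathcal I$, it uses only rows on which $P$ and $P^\circ$ agree. The total $\bar\pi$-weight of these excursions is therefore at most $Af(\mathcal I)\le Ak^3$, by the excursion formula for $P$. Step 2 gives

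$$w(y)\le Ak^4.\tag{A9}$$

This also holds at far profiles.

*Step 4: bounding $A$.* Put $\xi=w-wP$. It vanishes outside the set $\mathcal N$ of profiles within distance two of the rough set. By (A9), $|\xi|\le2Ak^4$.

Every path from $\mathcal N$ to a far profile $y$ makes at least 28 moves. Cut it just after its 28th move. Summing over each preceding holding period costs a factor of at most $1/\kappa$. Hence

$$\sum_{j<T}(1_{\mathcal N}P^j)(y)\le\kappa^{-28}\,\|1_{\mathcal N}P_0^{28}\|_\infty\sum_{j<T}f_j(y).$$

A ball of radius 28 contains at most $k^3$ points of $\mathcal N$. The entries of $P_0^{28}$ are at most $Ck^{-14}$ by Lemma A2. The right side is thus at most $k^{-7+o(1)}$. Identity (A5) and Lemma A4 yield

$$|w(y)-f(y)|\le2/N+Ak^{-2}\qquad\text{for far }y.$$

It follows that $A\le2$ and that $w\ge f/2$ at far profiles. Reversing a 31-step path from Step 2 and using stationarity gives $w\ge k^{-C}$ at every smooth profile.

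*Step 5: the largest score.* The stationary flow out of a cluster equals the flow into it. In terms of $\bar\pi$ and the rates $q$, this flow is at most $2k^6$ by (A9).

By a union bound, w.h.p. every profile $z$ has at least $k/2$ agents with $|U^i(z)|\le h$. Since $z$ has only $o(k)$ rough neighbors, one of these agents can deviate to a smooth profile $y$. By (1), $q(z,y)\ge k^{-o(1)}e^{-\beta\tau V(z)_+}$. Using the flow bound at rough profiles and (A9) at smooth ones, we obtain

$$\bar\pi(z)\le k^7e^{\beta\tau V(z)_+}\qquad\text{for all }z.$$

Let $z_0$ maximize $V$. W.h.p., $V(z_0)=(1+o(1))\sqrt{2\ln N}$. Given $z_0$ and $V(z_0)$, the other values of $V$ are independent Gaussians conditioned to be smaller, and $U$ is unaffected. So w.h.p. all neighbors of $z_0$ are smooth and all $|U^i(z_0)|\le h$.

The flow into $z_0$ is then at least $k^{-C}$, while $\lambda(z_0)\le k^2e^{-\beta\tau V(z_0)}$. Thus $\bar\pi(z_0)\ge k^{-C}e^{\beta\tau V(z_0)}$. Comparing the two bounds gives

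$$V(s^*)\ge V(z_0)-C\ln k.$$

W.h.p., $|k^{-1}\sum_iU^i(s)|\le2\sqrt{\ln n}$ for all $s$. This proves the welfare statements.

Finally, fix a small $\varepsilon>0$. The expected number of profiles with $V(s)\ge(1-\varepsilon)\sqrt{2\ln N}$ is at most $N^{2\varepsilon}$. A deviation from $s$ to $y$ is profitable only if $\tau V(y)+U^i(y)-U^i(s)>\tau V(s)$. The left side is Gaussian with variance $\tau^2+2$ and is independent of $V(s)$. The expected number of these profiles that are not equilibria is therefore at most

$$d\,N^{2\varepsilon-(1-\varepsilon)^2\tau^2/(\tau^2+2)},$$

which tends to zero for small ε. Hence $s^*$ is w.h.p. a strict equilibrium. ∎

**Proof of Theorem 6** *Part 1.* Choose $j=\lceil C\varepsilon^{-2}\rceil$ independent uniform neighbors of $s$. Estimate each deviating agent's payoff difference from $j$ interactions at each endpoint. Substitute these estimates into the rates and average. Since ρ is Lipschitz, the resulting estimates of $\lambda(s)/d$ and $\mu(s)/d$ have mean absolute error $O(j^{-1/2})$. Now use Markov's inequality, $\lambda(s)\ge ck$, and (3).

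*Part 2.* Treat the output as one further query. Say that a query *touches* the queried profile and its neighbors. Before $s$ is first touched, no entry of any $u^i(s)$ has been revealed. The conditional probability that $H_s\ge-\eta k$ at that moment is at most $e^{\theta\eta k}/N$, since $\mathbb Ee^{\theta H}=1/n$.

Thus some touched profile has this property with probability at most $(N^{1-\varepsilon}+1)(d+1)e^{\theta\eta k}/N$. This tends to zero for small η, whereas $s^*$ has the property w.h.p. by (A7).

*Part 3.* Use Lemma A5 with $\alpha=\infty$. At equilibria, let $\hat q$ restart uniformly. At other traps, rescale the rates of the profitable deviations. The jumps of this chain are successive independent runs of the stated dynamics, separated by restarts.

Every closed communicating class carries an invariant measure. By (A3), it contains a neighbor of each equilibrium, and hence the equilibrium itself. Uniform restarts then make the chain irreducible. Let $w$ be its invariant measure of mass $N$.

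By (A3), the flow into each equilibrium is $d+O(\sqrt k)$, including the negligible flow from restarts. Each edge is profitable in exactly one direction, so $\sum_x\lambda(x)=Nd/2$. By (A3) and the bound on the number of traps, the total flow of profitable moves is $Nd/2+O(N\sqrt k)$.

By the renewal reward theorem, the expected number of moves per run is this total divided by the total flow into equilibria. The probability of ending at a given equilibrium is its share of the latter flow. Both formulas follow. ∎
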